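# A SHORT PROOF OF THE NON-CONSISTENCY OF CHIU'S ESTIMATE

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Devroye (1994) proved that a bandwidth selector of Chiu (1991) is not $L_1$ consistent for densities with a finite first moment and a real unimodal characteristic function asymptotic to $t^{-c}$, $c<1/2$. We give a short, self-contained proof. One application of Markov's inequality replaces the uniform approximation of the characteristic function. For these densities, the proof also shows that the lower limit of the expected $L_1$ error is at least 2.

KEYWORDS AND PHRASES. Kernel estimate, plug-in bandwidth, non-consistency, empirical characteristic function, level crossing.

MATHEMATICS SUBJECT CLASSIFICATIONS: Primary 62G07.

## Introduction.

This note gives a simpler proof of Devroye's (1994) theorem on the failure of Chiu's (1991) plug-in bandwidth. Let $X, X_1,\ldots,X_n$ be independent real random variables with density $f$ and characteristic function $\varphi$. The kernel estimate and the empirical characteristic function are

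$$f_{nh}(x)=\frac1{nh}\sum_{j=1}^n K\left(\frac{x-X_j}{h}\right),\qquad \varphi_n(t)=\frac1n\sum_{j=1}^n e^{itX_j}.$$

The kernel $K$ is integrable, has integral one, and may take negative values. Chiu's rule chooses a cutoff $\Lambda$ and a bandwidth $H$ by

$$\Lambda=\inf\left\{t>0: |\varphi_n(t)|^2\le \frac3n\right\},\qquad C=\frac1\pi\int_0^\Lambda t^4\left(|\varphi_n(t)|^2-\frac1n\right)dt,\qquad H=\left(\frac{R}{nC}\right)^{1/5}.$$

Here $R=\int K^2/(\int x^2K)^2$ is assumed finite and positive, as the rule requires. For $n>3$ we have $0<\Lambda<\infty$ almost surely. Indeed, $\varphi_n(0)=1$, and when the $X_j$ are distinct, the average of $|\varphi_n|^2$ over $[0,T]$ tends to $1/n$ as $T\to\infty$.

The closest earlier work controls the difference $\varphi_n-\varphi$.

A. Devroye (1994) first proves a uniform deviation inequality. It uses a grid, moduli of continuity for $\varphi$ and $\varphi_n$, the law of large numbers, and Hoeffding's inequality at each grid point. He then tunes an auxiliary exponent to obtain $C/n^4\to\infty$ in probability, and concludes by citing the necessary conditions for consistency in Devroye and Györfi (1985). We know of no other proof of his theorem.

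B. Belomestny (2003) uses the same grid argument to bound the probability that $|\varphi_n|$ falls below a threshold on a given interval. Neumann and Reiss (2009) give a weighted bound for $\varphi_n-\varphi$ on the whole line.

We keep Devroye's intermediate goal, $nH\to0$ in probability, but we never estimate $\varphi_n-\varphi$. The definition of $\Lambda$ alone forces $H\le \text{constant}/\Lambda$, so it suffices to show that $\Lambda/n\to\infty$ in probability. For that we use a product of $n$ independent factors which is small at $0$ and larger by a fixed amount at $\Lambda$. Its derivative has a very small absolute mean, so this rise takes a long time.

The ingredients are classical. The product has the form introduced by Riesz (1918), and it plays the part of the exponential in the bounds of Chernoff (1952) and of Salem and Zygmund (1954). Bounding a crossing probability by integrating an expected derivative is in the spirit of Rice (1945) and Davies (1977). The last step, from small $nH$ to a large $L_1$ error, is a standard support argument (compare Devroye and Györfi, 1985), which we give in full. No result from these papers is assumed.

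## An inequality for the cutoff.

Write $\zeta(t)=\operatorname{Re}\varphi(t)=\mathbb E\cos(tX)$.

THEOREM 1. *If $\mathbb E|X|<\infty$, then for $n\ge16$ and $T>0$,*

$$\mathbb P\{\Lambda\le T\}\le 64\sqrt n\;\mathbb E|X|\int_0^T e^{-\sqrt n\,\zeta(t)}\,dt .$$

PROOF. Consider the product of positive factors

$$W(t)=\prod_{j=1}^n\left(1-\frac{\cos(tX_j)}{\sqrt n}\right).$$

It starts at $W(0)\le e^{-\sqrt n}\le e^{-4}$. Suppose that $\Lambda\le T$. Since $1-u\ge e^{-u-u^2}$ for $|u|\le1/2$, and $|\varphi_n(\Lambda)|\le\sqrt{3/n}$,

$$W(\Lambda)\ge \exp\left(-\sqrt n\operatorname{Re}\varphi_n(\Lambda)-1\right)\ge e^{-\sqrt3-1}>e^{-3}.$$

Hence $\Lambda\le T$ implies

$$\int_0^T|W'(t)|\,dt\ \ge\ W(\Lambda)-W(0)\ >\ e^{-3}-e^{-4}\ >\ \frac1{32}.$$

The derivative of the $j$-th factor is at most $|X_j|/\sqrt n$ in absolute value. The product rule and independence therefore give, for every fixed $t$,

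$$\mathbb E|W'(t)|\le \sqrt n\;\mathbb E|X|\left(1-\frac{\zeta(t)}{\sqrt n}\right)^{n-1}\le 2\sqrt n\;\mathbb E|X|\;e^{-\sqrt n\,\zeta(t)},$$

where we used $1-u\le e^{-u}$ and $e^{\zeta(t)/\sqrt n}\le e^{1/4}<2$. Integrate over $[0,T]$ and apply Markov's inequality to $\int_0^T|W'|$. □

## The main result.

THEOREM 2. *Suppose that $\mathbb E|X|<\infty$ and that, for some $a>0$ and $0<c<1/2$,*

$$\zeta(t)\ge a(1+t)^{-c}\qquad\text{for all } t\ge0. \tag{1}$$

*Then Chiu's bandwidth satisfies $nH\to0$ in probability, and*

$$\liminf_{n\to\infty}\ \mathbb E\int|f_{nH}-f|\ \ge\ 2 .$$

DEVROYE'S THEOREM. Theorem 2 of Devroye (1994) states that this lower limit is positive when $\mathbb E|X|<\infty$ and $\varphi$ is real and unimodal with $\varphi(t)\sim t^{-c}$ as $t\to\infty$, $c<1/2$. In that case $c>0$ by the Riemann–Lebesgue lemma. On $[0,\infty)$, $\varphi$ is nonincreasing and eventually positive, hence positive throughout. Thus $(1+t)^c\varphi(t)$ is positive and continuous and tends to one, which gives (1). His theorem is therefore contained in Theorem 2.

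AN EXAMPLE. Condition (1) does not require symmetry. For the gamma density with shape parameter $c<1/2$,

$$\zeta(t)=(1+t^2)^{-c/2}\cos(c\arctan t)\ge (1+t)^{-c}/\sqrt2,\qquad t\ge0 .$$

THE SIZE OF THE ERROR. If $K\ge0$, then $f_{nH}$ is a density and its $L_1$ error cannot exceed 2. For such kernels, under the conditions of Theorem 2, the expected error tends to the worst possible value.

PROOF. Fix $M>0$. By Theorem 1 and (1),

$$\mathbb P\{\Lambda\le Mn\}\le 64\,M n^{3/2}\,\mathbb E|X|\,\exp\left(-\frac{a\sqrt n}{(1+Mn)^{c}}\right)\to0,$$

because $c<1/2$. So $\Lambda/n\to\infty$ in probability. By the definition of $\Lambda$, we have $|\varphi_n|^2-1/n\ge2/n$ on $[0,\Lambda]$. It follows that $nC\ge 2\Lambda^5/(5\pi)$, and

$$nH\le\left(\frac{5\pi R}{2}\right)^{1/5}\frac n\Lambda\to0\quad\text{in probability.}$$

Now fix $r>0$ and put $A=\bigcup_{j=1}^n[X_j-rH,\,X_j+rH]$. The Lebesgue measure of $A$ is at most $2rnH$. By the absolute continuity of the integral, $\int_Af\to0$ in probability, and also in mean since $\int_A f\le1$. A change of variables in each summand of $f_{nH}$ shows that $\int_{A^c}|f_{nH}|\le\int_{|x|>r}|K|$. As $f-f_{nH}$ has integral zero,

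$$\int|f_{nH}-f|\ \ge\ 2\int_{A^c}(f-f_{nH})\ \ge\ 2-2\int_Af-2\int_{|x|>r}|K| .$$

Take expectations, let $n\to\infty$, and then let $r\to\infty$. □
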